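\documentclass[english]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\CVaR}{\mathrm{CVaR}}

\title{Optimal Approximate Equilibria for Markov Games\\ with Risk Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how closely equilibrium can be guaranteed in finite discounted Markov games whose players apply nested risk measures to both state transitions and randomized actions. For every continuous law-invariant monetary risk measure $\rho$ and discount factor $\gamma$, a fixed point equation for a function of one variable defines a number $\Gamma(\rho,\gamma)$. Every game has stationary strategies from which player $i$ gains at most $\Gamma(\rho^i,\gamma)$ by deviating. This tolerance is optimal for every $\rho$ and $\gamma$, even if strategies may depend on history. For costs in $[0,1]$ and horizon $H=1/(1-\gamma)$, it is either zero or $H-O(1)$ when $\rho$ is positively homogeneous. For conditional value-at-risk we evaluate it within a factor of two, and exactly when $H=1$. We also prove a dichotomy for continuous law-invariant coherent risk measures. Expectiles always admit exact stationary equilibria. For any other such measure and any $\varepsilon<1$, some game with two players and two actions each has no stationary $\varepsilon H$-equilibrium, although every strategy profile is an $H$-equilibrium. These results correct the existence theorem of Huang, Pham and Haskell and give its optimal form.
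\end{abstract}

\section{Introduction}

In a discounted Markov game, several players jointly steer a finite Markov chain and pay a cost in every round. When they minimize expected costs, Fink's theorem \cite{Fink} provides an equilibrium in stationary strategies. Huang, Pham and Haskell \cite{HPH} replace the expectation by a nested risk measure, applied in each round to the joint law of the actions and the next state. Their Theorem 1 asserts that stationary equilibria still exist for a class of polyhedral risk measures that contains conditional value-at-risk (CVaR).

This assertion cannot be kept as stated. The joint law includes the player's own randomization, and CVaR games can lack equilibria even with a single round \cite{MM17}. In this paper, we prove the optimal statement that can replace it, under weaker assumptions. For each risk measure we find the exact incentive to deviate that must be tolerated to guarantee existence. We also show that, over a long horizon, an arbitrarily small one-round obstruction can grow to almost the whole range of costs.

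\paragraph{Risk Preferences}
Coherent risk measures were introduced in \cite{ADEH}, and their nested form for Markov models was developed in \cite{Rus}. These measures are convex in the random cost. What matters for equilibrium is their behavior under mixtures of distributions. Expectiles are known to be the coherent measures whose \emph{level} sets are closed under mixtures \cite{Weber,Ziegel,DBBZ}. We need a variant of this fact for sublevel sets, and include a proof.

\paragraph{Games with Risk-averse Players}
Equilibria exist when each objective is quasiconvex in the player's own strategy \cite{Debreu}. Crawford \cite{Crawford} showed that they can fail to exist otherwise. He introduced equilibrium in beliefs, which convexifies the best responses; see also \cite{DSS}. Non-existence and the complexity of deciding existence in one-round games are studied in \cite{FP,MM16,MM17}. These are the closest earlier works, and they concern exact equilibria. We know of no earlier determination of the worst-case distance from equilibrium, even for one-round CVaR games.

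Robust Markov games \cite{KOH} and risk-averse quantal response equilibria \cite{MPS,ZM} avoid the obstruction, because a player's own randomization is averaged out before the worst case or the risk is evaluated. We keep the model of \cite{HPH}.

\paragraph*{Contributions of This Work} Our results are as follows.
\begin{enumerate}
\item We prove existence of stationary approximate equilibria with the optimal tolerance for each player (Theorem \ref{thm:main}). Convexity, positive homogeneity and polyhedrality are not assumed. The strategies come from Crawford's convexification, placed inside Fink's argument. The new parts are the exact accounting of the error over time and the matching construction.
\item We show that for positively homogeneous measures the optimal tolerance is either zero or within an additive constant of the trivial bound (Theorem \ref{thm:size}). For coherent measures other than expectiles, no fixed fraction of the trivial bound can be guaranteed, even with two players who are both allowed this tolerance (Theorem \ref{thm:dichotomy}).
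\item We give closed-form bounds for CVaR at every level and discount factor (Theorem \ref{thm:cvar}).
\end{enumerate}

\section{Risk-aware Markov Games}

A game has finite sets of players $\mathcal I$, states $\mathcal S$ and actions $\mathcal A^i$, with $\mathcal A:=\times_i\mathcal A^i$. It has a transition kernel $P(\cdot\,|\,s,a)$, costs $c^i:\mathcal S\times\mathcal A\to[0,1]$, a discount factor $\gamma\in[0,1)$, and a risk measure $\rho^i$ for each player. We write $H:=1/(1-\gamma)$, and $\mathcal P(\mathcal Z)$ for the distributions on a finite set $\mathcal Z$. All random variables take finitely many values.

\begin{assumption}\label{ass}
Each risk measure $\rho$ satisfies the following conditions.

(i) (Law invariance) $\rho(X)$ depends only on the law $\mu$ of $X$. We also denote it by $\rho(\mu)$.

(ii) (Monetary) $\rho(0)=0$, $\rho(X+t)=\rho(X)+t$ for $t\in\mathbb R$, and $\rho(X)\le\rho(Y)$ if $X\le Y$.

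(iii) (Continuity) $\rho$ is continuous on $\mathcal P(\mathcal Z)$ for every finite $\mathcal Z\subset\mathbb R$.
\end{assumption}

We call $\rho$ \emph{coherent} if it is also positively homogeneous and subadditive. The measures in \cite{HPH} are coherent with polyhedral risk envelopes, and continuity is deduced there from polyhedrality. The restriction to costs in $[0,1]$ is a normalization, since $X\mapsto\rho(tX)/t$ satisfies Assumption \ref{ass} for every $t>0$.

A \emph{behavior strategy} assigns a mixed action to each history $h=(s_0,a_0,\dots,s_t)$. It is \emph{stationary} if it depends only on the last state. Under a multi-strategy $\sigma$, the discounted risk of player $i$ is the unique bounded solution of
\begin{equation}\label{eq:J}
J^i_h(\sigma)=\rho^i\big(c^i(s,A)+\gamma J^i_{(h,A,S')}(\sigma)\big).
\end{equation}
Here $s$ is the last state of $h$, the actions $A=(A^j)_j$ are drawn independently from $(\sigma^j_h)_j$, and $S'\sim P(\cdot\,|\,s,A)$. The best response value is $V^i_h(\sigma):=\inf_{\tau^i}J^i_h(\tau^i,\sigma^{-i})$, where $\tau^i$ ranges over behavior strategies. We call $J^i_h-V^i_h\in[0,H]$ the \emph{gap} of player $i$ at $h$.

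\begin{definition}
(Approximate risk-aware equilibrium) A multi-strategy is an $(\varepsilon^i)_{i\in\mathcal I}$-equilibrium if the gap of each player $i$ is at most $\varepsilon^i$ at every history. When all $\varepsilon^i$ equal $\varepsilon$, we call it an $\varepsilon$-equilibrium.
\end{definition}

Against stationary opponents there is a stationary best response (Fact \ref{fact:dp}). Hence the stationary $0$-equilibria are exactly the risk-aware Markov perfect equilibria of \cite{HPH}.

\begin{example}\label{ex}
For $\alpha\in(0,1)$, let
\begin{equation}\label{eq:cvar}
\CVaR_\alpha(X):=\min_{\eta\in\mathbb R}\Big\{\eta+\frac{1}{1-\alpha}\E(X-\eta)^+\Big\}.
\end{equation}
The minimum is attained at an $\alpha$-quantile \cite{RU}. This measure is coherent and satisfies Assumption \ref{ass}. Take $\alpha=1/4$. Suppose one action has cost-to-go $2/3$ surely, and another has cost-to-go $0$ or $1$ with equal probability. Both have risk $2/3$ and are best responses, but their even mixture has risk $7/9$. Thus best response sets need not be convex. This is where the proof in \cite{HPH} fails (Lemmas 6 and 7 of the arXiv version).
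\end{example}

\paragraph*{Existence of Stationary Approximate Equilibria}
We bound a player's actual risk by a function of the best response value. Fix $\rho$. For $m\in[0,H]$, let $\mathcal C_m$ be the set of finite mixtures of laws $\nu$ on $[0,H]$ with $\rho(\nu)\le m$. On nondecreasing functions from $[0,H]$ to $[0,H]$, define
\begin{align*}
(\mathcal Df)(z)&:=\sup\{c+\gamma f(w):\ c\in[0,1],\ w\in[0,H],\ c+\gamma w\le z\},\\
(\mathcal Mg)(m)&:=\sup\{\rho(g(Z)):\ \mathrm{law}(Z)\in\mathcal C_m\}.
\end{align*}
The operator $\mathcal D$ accounts for one round of cost and discounting, and $\mathcal M$ accounts for mixing among best responses. Both are monotone. In the supremum norm, $\mathcal D$ is a $\gamma$-contraction and $\mathcal M$ is non-expansive. Therefore $\mathcal M\mathcal D$ has a unique fixed point, and we define
\begin{equation}\label{eq:Gamma}
f_\rho=\mathcal M\mathcal Df_\rho,\qquad \Gamma(\rho,\gamma):=\sup_{m\in[0,H]}\{f_\rho(m)-m\}.
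\end{equation}
Since $\mathcal D\,\mathrm{id}=\mathrm{id}$ and $\mathcal Mg\ge g$, the iterates $f_k:=(\mathcal M\mathcal D)^k\mathrm{id}$ increase uniformly to $f_\rho$. In particular, $\Gamma=0$ exactly when $\mathcal M\,\mathrm{id}=\mathrm{id}$, that is, when $\rho$ is quasiconvex under mixtures of laws on $[0,H]$. This holds for the expectation.

\begin{theorem}\label{thm:main}
Suppose Assumption \ref{ass} holds.

(i) Every game has a stationary $(\Gamma(\rho^i,\gamma))_{i\in\mathcal I}$-equilibrium.

(ii) For every $\rho$, $\gamma$ and $\delta>0$, there is a three-player game with $\rho^1=\rho$ and $\rho^2=\rho^3=\E$ that has no $(\Gamma(\rho,\gamma)-\delta,\,0,\,0)$-equilibrium, even in behavior strategies.
\end{theorem}

\begin{proof}
(Proof sketch) Kakutani's theorem gives a stationary multi-strategy in which every mixed action is a mixture of best responses. For this multi-strategy, $f_{\rho^i}(V^i)$ is a supersolution of Eq.~(\ref{eq:J}), which gives (i). For (ii), we realize each application of $\mathcal M\mathcal D$ by one round of a game. Player 2 punishes any action that player 1 uses more often than a prescribed mixture allows, and players 2 and 3 together generate the random cost. The full proofs of all theorems are in the Appendix.
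\end{proof}

The game in (ii) has a stationary $(\Gamma(\rho,\gamma),0,0)$-equilibrium by (i). So the tolerance in (i) cannot be lowered for any risk measure or discount factor. It does not depend on the size of the game or on the other players' preferences.

\section{A Dichotomy for Long Horizons}

For positively homogeneous $\rho$, we can bound $\Gamma$ in terms of a single number. Define the \emph{mixing defect}
\[
\kappa(\rho):=\sup\Big\{\rho\Big(\sum_j\lambda_j\nu_j\Big)-\max_j\rho(\nu_j)\Big\}\in[0,1],
\]
where the supremum is over finite mixtures of laws on $[0,1]$. Equivalently, $\kappa(\rho)=\Gamma(\rho,0)$.

\begin{theorem}\label{thm:size}
Suppose $\rho$ is positively homogeneous and satisfies Assumption \ref{ass}, and let $\kappa=\kappa(\rho)$. If $\kappa=0$, then $\Gamma(\rho,\gamma)=0$ for all $\gamma$. If $\kappa>0$, then for all $\gamma$,
\[
H-\frac{24}{\kappa^2}\ \le\ \Gamma(\rho,\gamma)\ \le\ \frac{\kappa H^2}{1+\kappa(H-1)}.
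\]
\end{theorem}

\begin{proof}
(Proof sketch) For the upper bound, a player who has already accumulated a large gap has only a small range of costs left on which mixing can act. For the lower bound, we study $\sup_m m(H-f_\rho(m))$. Mixing shrinks this quantity by a fixed factor. Discounting barely changes it once it is large, so it stays bounded as $H$ grows.
\end{proof}

\paragraph*{A Common Tolerance}
Theorem \ref{thm:main}(ii) uses risk-neutral opponents who respond exactly. One might hope for a much better guarantee when all players have the same risk measure and the same large tolerance. The next theorem rules this out for stationary strategies.

For $k\in[1,\infty)$, the \emph{expectile} $e_k(X)$ is the unique $m$ with $k\,\E(X-m)^+=\E(X-m)^-$. Expectiles satisfy Assumption \ref{ass}, and $e_1=\E$.

\begin{theorem}\label{thm:dichotomy}
(i) If every $\rho^i$ is an expectile, then every game has an exact stationary equilibrium.

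(ii) Suppose $\rho$ is coherent, satisfies Assumption \ref{ass}, and is not an expectile. For every $\varepsilon\in(0,1)$ there are $\gamma_0<1$ and a game with two players, two actions each and $\rho^1=\rho^2=\rho$, that has no stationary $\varepsilon H$-equilibrium for any $\gamma\in[\gamma_0,1)$.
\end{theorem}

\begin{proof}
(Proof sketch) Part (i) is the classical quasiconvex case. If (ii) fails, compactness gives one multi-strategy with bounded gaps in a countable game that contains all finite acyclic games with rational data. Let $F(m)$ record the largest risks that occur at states with best response values at most $m\in[0,1]^2$. Risk aversion lets us attain both coordinates of $F(m)$ simultaneously, and $F$ is concave in each coordinate of $m$. The bound on the gaps then gives a point where $F^1+F^2$ is differentiable with positive partial derivatives. Near this point we insert a small copy of a one-round game, which produces risks exceeding $F$.
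\end{proof}

\section{A CVaR Application}

For CVaR we can compute the mixing defect and locate the transition between small and large gaps.

\begin{theorem}\label{thm:cvar}
For all $\alpha\in(0,1)$ and $\gamma\in[0,1)$, we have $\kappa(\CVaR_\alpha)=\alpha/(1+\sqrt\alpha)^2$ and
\[
\frac{\alpha H^2}{1+2\sqrt{\alpha H}+\alpha H}\ \le\ \Gamma(\CVaR_\alpha,\gamma)\ \le\ \frac{\alpha H^2}{1+2\sqrt{\alpha}+\alpha H}.
\]
\end{theorem}

\begin{proof}
(Proof sketch) The lower bound mixes a sure cost with a lottery on $\{0,H\}$. For the upper bound, we find one value of $\eta$ in Eq.~(\ref{eq:cvar}) that serves for all laws of a given risk, and apply Theorem \ref{thm:size}.
\end{proof}

The two bounds coincide when $H=1$, and Example \ref{ex} is extremal for $\alpha=1/4$. Their ratio is always at most two, and it tends to one as $\alpha H\to0$ or $\alpha H\to\infty$. Thus the relative gap $\Gamma/H$ is small precisely when $\alpha$ is small compared with $1-\gamma$. Table \ref{tab} includes the levels $0.1$ and $0.95$ used in the experiments of \cite{HPH}. Its entries are worst cases over all games, and a particular game may behave better.

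\begin{table}[h]
\centering
\begin{tabular}{lccc}
\hline
 & $\gamma=0.9$ & $\gamma=0.99$ & $\gamma=0.999$\\
\hline
$\alpha=0.01$ & $[0.05,\,0.08]$ & $[0.25,\,0.46]$ & $[0.57,\,0.90]$\\
$\alpha=0.1$ & $[0.25,\,0.38]$ & $[0.57,\,0.86]$ & $[0.82,\,0.99]$\\
$\alpha=0.95$ & $[0.57,\,0.77]$ & $[0.82,\,0.97]$ & $[0.93,\,1.00]$\\
\hline
\end{tabular}
\caption{Bounds on $\Gamma(\CVaR_\alpha,\gamma)/H$ from Theorem \ref{thm:cvar}, rounded outward}\label{tab}
\end{table}

\section{Conclusion}

We have established the following for risk-aware Markov games. (i) Stationary equilibria exist with tolerance $\Gamma(\rho^i,\gamma)$ for player $i$, and history dependence does not improve this guarantee. (ii) Among continuous law-invariant coherent measures, only expectiles admit a nontrivial stationary guarantee that is uniform in the horizon. (iii) For CVaR, the transition occurs when $\alpha$ is of order $1-\gamma$.

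Two questions remain open. The proof of Theorem \ref{thm:dichotomy}(ii) uses compactness, so it gives no bound on the number of states. We also do not know whether that statement extends to behavior strategies.

\newpage
\appendix
\section{Appendix}

\subsection{Dynamic Risk Measures}

We record two standard facts. For a profile $x$ of mixed actions, $\rho_x$ denotes the risk computed when the actions are drawn from $x$.

\begin{fact}\label{fact:cont}
Under Assumption \ref{ass}, $\rho$ is monotone in the usual stochastic order, and $|\rho(X)-\rho(Y)|\le\max|X-Y|$. For each $n$, $\rho(\sum_{l=1}^np_l\delta_{z_l})$ is jointly continuous in $(p,z)$.
\end{fact}

\begin{proof}
The first claim follows from the quantile coupling. The second follows from $X\le Y+\max|X-Y|$ and symmetry. The third follows from the second and Assumption \ref{ass}(iii).
\end{proof}

The right side of Eq.~(\ref{eq:J}) is therefore a monotone $\gamma$-contraction. If it maps a bounded function $w$ to a function below (above) $w$, then iteration shows that $J^i\le w$ (respectively $J^i\ge w$). For stationary $x$ and $v\in\mathbb R^{\mathcal S}$, write
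\[
\psi^i_s(u,x_s^{-i},v):=\rho^i_{(u,x_s^{-i})}\big(c^i(s,A)+\gamma v(S')\big).
\]
This function is jointly continuous by Fact \ref{fact:cont}.

\begin{fact}\label{fact:dp}
For stationary $x$, the value $V^i(x)$ depends only on the last state and is the unique solution of
\[
v(s)=\min_{u\in\mathcal P(\mathcal A^i)}\psi^i_s(u,x_s^{-i},v),\qquad s\in\mathcal S.
\]
It is attained by a stationary strategy and is continuous in $x$.
\end{fact}

\begin{proof}
The right side is a $\gamma$-contraction that depends continuously on $x$. So its fixed point $v$ is unique and continuous in $x$. For any $\tau^i$, the operator in Eq.~(\ref{eq:J}) maps $v$ above $v$, and hence $J^i(\tau^i,x^{-i})\ge v$. Equality holds when $\tau^i$ plays a minimizer in each state.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Steps 1 and 2 prove part (i), and Step 3 proves part (ii).

\subsubsection*{Step 1: Apply Kakutani's theorem to the convexified best responses}

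Kakutani's theorem \cite{Kakutani} states that a correspondence from a nonempty compact convex subset of Euclidean space to itself has a fixed point if its graph is closed and its values are nonempty and convex. Following Crawford \cite{Crawford}, define on stationary multi-strategies
\[
\mathcal B^i_s(x):=\arg\min_{u}\psi^i_s(u,x_s^{-i},V^i(x)),\qquad
\Phi(x):=\times_{i,s}\operatorname{conv}\mathcal B^i_s(x).
\]
By Facts \ref{fact:cont} and \ref{fact:dp}, each $\mathcal B^i_s$ has nonempty values and a closed graph. Every point of $\operatorname{conv}\mathcal B^i_s(x)$ is a convex combination of $|\mathcal A^i|$ points of $\mathcal B^i_s(x)$, by Carath\'eodory's theorem. Passing to convergent subsequences of these points and weights shows that $\Phi$ has a closed graph. Hence there is $x\in\Phi(x)$.

\subsubsection*{Step 2: Bound the risk by a function of the best response value}

Fix this $x$ and a player $i$. Put $v=V^i(x)$ and $f=f_{\rho^i}$. In state $s$, let $Z=c^i(s,A)+\gamma v(S')\in[0,H]$. The law of $Z$ is affine in the mixed action of player $i$, and it has risk $v(s)$ under every element of $\mathcal B^i_s(x)$. Its law under $x_s$ therefore belongs to $\mathcal C_{v(s)}$. By the definitions of $\mathcal D$ and $\mathcal M$,
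\[
\rho^i_{x_s}\big(c^i(s,A)+\gamma f(v(S'))\big)\le\rho^i_{x_s}\big((\mathcal Df)(Z)\big)\le(\mathcal M\mathcal Df)(v(s))=f(v(s)).
\]
Thus $J^i_s(x)\le f(v(s))\le v(s)+\Gamma(\rho^i,\gamma)$ for all $s$. This proves (i).

\subsubsection*{Step 3: Realize the iterates $f_k$ by games}

We allow action sets to depend on the state. They can be made independent of the state by duplicating actions, and the next lemma and its proof hold unchanged after any such duplication.

\begin{lemma}\label{lem:realize}
For all $k\ge0$, $m\in[0,H]$ and $\delta>0$, there is a game with risk measures $(\rho,\E,\E)$ and an initial state $s_0$ that has the following property. If players 2 and 3 have gap zero under $\sigma$ at all histories starting from $s_0$, then
\[
V^1_{s_0}(\sigma)\le m+\delta\qquad\text{and}\qquad J^1_{s_0}(\sigma)\ge f_k(m)-\delta.
\]
\end{lemma}

\begin{proof}
For $k=0$, use one absorbing state in which player 1 pays $m/H$. Suppose the lemma holds for $k$, and put $g=\mathcal Df_k$.

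\emph{Parameters.} Choose a mixture $\mu=\sum_{j=1}^N\lambda_j\nu_j$ of laws on $[0,H]$ such that
\[
\rho(\nu_j)\le m\ \text{ for all } j,\qquad \rho(g_\#\mu)\ge f_{k+1}(m)-\delta/2,
\]
where $g_\#\mu$ is the image of $\mu$ under $g$. Let $\mathcal Z$ consist of $H$ and the atoms of the $\nu_j$. Let $\omega$ be a common nondecreasing modulus of continuity, in total variation, of $\nu\mapsto\rho(\nu)$ and $\nu\mapsto\rho(g_\#\nu)$ on $\mathcal P(\mathcal Z)$. Choose $\eta\in(0,1)$ with
\[
\omega((2N+2)\eta)+2\eta\le\delta/2.
\]
Choose $L$ and maps $z_j:\{1,\dots,L\}\to\mathcal Z$ that send the uniform law to within $\eta$ of $\nu_j$. For each $z\in\mathcal Z$, choose $(c_z,w_z)\in[0,1]\times[0,H]$ with
\[
c_z+\gamma w_z\le z,\qquad c_z+\gamma f_k(w_z)\ge g(z)-\eta.
\]
Let $G_z$ be a game given by the lemma for $(k,w_z,\eta)$. Multiply the costs of players 2 and 3 in $G_z$ by a number $\zeta>0$ such that $\tau:=(3N+1)\zeta H<\eta/L$. This preserves the property of $G_z$.

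\emph{The game.} In a new state $s_0$, player 1 chooses $j\in\{1,\dots,N\}$. Player 2 chooses a set $R\subseteq\{1,\dots,N\}$ and a number $b'\in\{1,\dots,L\}$. Player 3 chooses $b\in\{1,\dots,L\}$. Players 2 and 3 pay
\[
c^2=\frac{N+\mathbf 1\{b'=b\}+\sum_{l\in R}(\lambda_l+\eta-\mathbf 1\{j=l\})}{3N+1}\in[0,1],\qquad c^3=\mathbf 1\{b'\ne b\}.
\]
If $j\in R$, then player 1 pays $1$ and play moves to an absorbing state with costs $(1,0,0)$. If $j\notin R$, then player 1 pays $c_z$ for $z=z_j(b)$, and play moves to the initial state of $G_z$.

\emph{Players 2 and 3.} Let $\sigma$ be as in the lemma, and let $u$ be the law of $j$. Players 2 and 3 are risk-neutral, and their continuation costs lie in $[0,\zeta H]$. So every action they use at $s_0$ minimizes their expected immediate cost up to $\zeta H$. Since $\tau<\eta$, considering the addition or removal of one element of $R$ shows that, with probability one,
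\begin{equation}\label{eq:R}
l\notin R\ \text{ if }u_l\le\lambda_l,\qquad l\in R\ \text{ if }u_l>\lambda_l+2\eta.
\end{equation}
Next let $b_0$ be a number used by player 3. Then $\Prob(b'=b_0)\ge1/L-\tau>0$, so player 2 also uses $b_0$. This forces $\Prob(b=b_0)\le1/L+\tau$. Hence the law of $b$ is within $L\tau<\eta$ of uniform, and the law of $z_l(b)$ is within $2\eta$ of $\nu_l$ for every $l$.

\emph{The best response value of player 1.} The induction hypothesis applies to the continuation of $\sigma$ after every history that enters some $G_z$. Choose $l$ with $u_l\le\lambda_l$. Let player 1 play $l$ and then use a continuation strategy that is optimal up to $\eta$. By (\ref{eq:R}), the cost-to-go is at most $c_z+\gamma(w_z+2\eta)\le z+2\eta$, where $z=z_l(b)$. Therefore
\[
V^1_{s_0}(\sigma)\le\rho(\nu_l)+\omega(2\eta)+2\eta\le m+\delta.
\]

\emph{The actual risk of player 1.} Let $U=\{l:u_l\le\lambda_l+2\eta\}$. Put $Z=z_j(b)$ if $j\in U$, and $Z=H$ otherwise. If $j\in R$, the cost-to-go under $\sigma$ is $H\ge g(Z)$. If $j\notin R$, then $j\in U$ by (\ref{eq:R}), and the cost-to-go is at least $c_Z+\gamma(f_k(w_Z)-\eta)\ge g(Z)-2\eta$. Since $j$ and $b$ are independent, the law of $Z$ is within $(2N+2)\eta$ of
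\[
\mu':=\sum_{l\in U}\min\{u_l,\lambda_l\}\,\nu_l+\Big(1-\sum_{l\in U}\min\{u_l,\lambda_l\}\Big)\delta_H.
\]
The law $\mu'$ is obtained from $\mu$ by moving mass to $H$, and $g$ is nondecreasing. Hence
\[
J^1_{s_0}(\sigma)\ge\rho(g_\#\mu')-\omega((2N+2)\eta)-2\eta\ge\rho(g_\#\mu)-\delta/2\ge f_{k+1}(m)-\delta.\qedhere
\]
\end{proof}

To prove (ii), choose $m$ and $k$ with $f_k(m)-m>\Gamma(\rho,\gamma)-\delta/3$, and apply Lemma \ref{lem:realize} with $\delta/3$. \qed

\subsection{Proof of Theorem \ref{thm:size}}

Write $f=f_\rho$, $g=\mathcal Df$ and $\Gamma=\Gamma(\rho,\gamma)$. Note that $g(H)=H$.

\subsubsection*{Step 1: Prove the upper bound}

Let $R=H-\gamma\Gamma>0$. From $f(w)\le w+\Gamma$ and $g\le H$ we get $g(z)\le\gamma\Gamma+\min\{z,R\}$. If $Z$ has law in $\mathcal C_m$, then the law of $\min\{Z,R\}$ is a mixture of laws on $[0,R]$ with risk at most $m$. By positive homogeneity, its risk is at most $m+\kappa R$. Thus $f(m)\le\gamma\Gamma+m+\kappa R$ for every $m$, and so
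\[
\Gamma\le\gamma\Gamma+\kappa(H-\gamma\Gamma).
\]
Multiplying by $H$ and using $\gamma H=H-1$ gives the upper bound. It also gives $\Gamma=0$ when $\kappa=0$.

\subsubsection*{Step 2: Prove the lower bound}

Let $\kappa>0$. Put $\ell(m)=H-f(m)\in[0,H-m]$ and $K=\sup_m m\,\ell(m)\le H^2/4$. Then
\[
H-\Gamma=\inf_m\{m+\ell(m)\}\le\inf_{0<m\le H}\{m+K/m\}=2\sqrt K.
\]
It suffices to show $\sqrt K\le12/\kappa^2$, and we may assume $K>1$. Let $K'=K(1+2/\sqrt K)$. We claim that
\begin{equation}\label{eq:g}
H-g(z)\le K'/z,\qquad 0<z\le H.
\end{equation}
If $z\le1+\sqrt K$, take $(c,w)=(0,z)$ in the definition of $\mathcal D$. This gives $H-g(z)\le1+\gamma\ell(z)\le(K+z)/z\le K'/z$. Otherwise take $(c,w)=(1,z-1)$, which gives $H-g(z)\le K/(z-1)\le K'/z$.

Fix $\kappa'<\kappa$. There are $r\in[0,1]$ and a random variable $Y\in[0,1]$ with $\rho(Y)\ge r+\kappa'$, whose law is a mixture of laws on $[0,1]$ with risk at most $r$. Put $t=\kappa/4$. For $m\in(0,H]$, the variable
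\[
Z=\min\{H,\ m(1+t(Y-r))\}
\]
is positive and has law in $\mathcal C_m$. For $|y|\le t$, we have $1/(1+y)=1-y+y^2/(1+y)\le1-y+\kappa^2/12$. Using (\ref{eq:g}) when $Z<H$, and $g(H)=H$ otherwise, we obtain
\[
g(Z)\ge H-\frac{K'}{m(1+t(Y-r))}\ge H-\frac{K'}m\Big(1-t(Y-r)+\frac{\kappa^2}{12}\Big).
\]
Since $f(m)\ge\rho(g(Z))$, it follows that $m\,\ell(m)\le K'(1-t\kappa'+\kappa^2/12)$. Take the supremum over $m$ and let $\kappa'\uparrow\kappa$. Then
\[
1\le(1+2/\sqrt K)(1-\kappa^2/6)\le1+2/\sqrt K-\kappa^2/6,
\]
which gives $\sqrt K\le12/\kappa^2$. \qed

\subsection{Proof of Theorem \ref{thm:dichotomy}}

Throughout this section, $\rho$ is coherent and satisfies Assumption \ref{ass}. After some preliminaries, which include part (i), the proof of part (ii) has four steps:
\begin{enumerate}
\item Construct a one-round game in which the risk of the total cost always exceeds the sum of the best response values.
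\item Assuming that undiscounted gaps can always be kept at most $\varepsilon<1$, construct a set of values that is closed under one round of play.
\item Insert the one-round game at the frontier of this set to obtain a contradiction.
\item Return to discounted games.
\end{enumerate}

\subsubsection*{Preliminaries}

Let $\varphi(p):=\rho(p\delta_1+(1-p)\delta_0)$. This function is continuous and nondecreasing, with $\varphi(0)=0$ and $\varphi(1)=1$. Parts (i) and (ii) of the next lemma are known \cite{FS,BKMS}, and we include short proofs.

\begin{lemma}\label{lem:basic}
(i) $\rho(\E[X\,|\,\mathcal G])\le\rho(X)$ for every finite partition $\mathcal G$. In particular, $\E X\le\rho(X)$.

(ii) If $\rho\ne\E$, then $\varphi(1/2)>1/2$.

(iii) Suppose $\rho(X)<\max X$, and let $B$ be uniform on $\{0,1\}$ and independent of $X$. There are $t_0>0$ and $q<1$ such that $\rho(X+tB)\le\rho(X)+qt$ for all $t\in[0,t_0]$.
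\end{lemma}

\begin{proof}
(i) By continuity we may assume that the probability space consists of finitely many equally likely points. Then $\E[X\,|\,\mathcal G]$ is the average of $X\circ\pi$ over the permutations $\pi$ that preserve each block of $\mathcal G$. Apply convexity and law invariance.

(ii) By (i), $\varphi(1/2)\ge1/2$. If equality holds, every variable that is uniform on $\{-1,1\}$ has risk zero. On the uniform cube $\{-1,1\}^n$, any $X-\E X$ is a nonnegative combination of such variables, namely signed products of coordinates. Hence $\rho(X)\le\E X$. Thus $\rho=\E$ for dyadic probabilities, and for all probabilities by continuity.

(iii) Let $z^*=\max X$, $t_0=z^*-\min X>0$ and $X'=X-t_0(1-B)$. Take a partition $C_1,\dots,C_N$ into equally likely events, independent of $(X,B)$, with $N\ge2/\Prob(X=z^*)$. Let $Y_l$ equal $z^*$ on $C_l$ and $X'$ elsewhere. For $\min X\le y<z^*$,
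\[
\Prob(Y_l>y)\le1/N+\Prob(X>y)/2\le\Prob(X>y).
\]
So $X$ stochastically dominates each $Y_l$. The average of the $Y_l$ is $(1-1/N)X'+z^*/N$, and convexity gives
\[
(1-1/N)\rho(X')+z^*/N\le\rho(X).
\]
Since $z^*>\rho(X)$, we get $\rho(X')<\rho(X)$, that is, $\rho(X+t_0B)<\rho(X)+t_0$. Convexity of $t\mapsto\rho(X+tB)$ finishes the proof.
\end{proof}

We have $e_k(X)\le m$ if and only if $k\,\E(X-m)^+\le\E(X-m)^-$. This condition is linear in the law, so it is preserved by mixtures. Hence $\Gamma(e_k,\gamma)=0$, and part (i) of Theorem \ref{thm:dichotomy} follows from Theorem \ref{thm:main}. The converse below is a variant of the characterizations in \cite{Weber,Ziegel,DBBZ}.

\begin{lemma}\label{lem:expectile}
If $\kappa(\rho)=0$, then $\rho$ is an expectile.
\end{lemma}

\begin{proof}
The set $\mathcal N$ of laws with $\rho\le0$ is closed under mixtures and positive scaling. Let $\mathcal R$ be the set of ratios $\E X^-/\E X^+$ over laws in $\mathcal N$ with $\E X^+>0$. It is nonempty by continuity, and $k:=\inf\mathcal R\ge1$ by Lemma \ref{lem:basic}(i). Every law in $\mathcal N$ has $e_k\le0$, so $e_k\le\rho$ by translation.

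Let $k'\in\mathcal R$ and $p\in(0,1)$. Mix a law in $\mathcal N$ of ratio $k'$ with $\delta_0$, giving the former weight $\min\{p,1-p\}$. Let $X$ have this mixed law, which lies in $\mathcal N$ and has ratio $k'$. On a sufficiently rich probability space, some event $C$ of probability $p$ contains $\{X>0\}$ and is disjoint from $\{X<0\}$. Take the conditional expectation given $\{C,C^c\}$ and rescale. As $p$ is arbitrary, this shows that $\mathcal N$ contains every law of ratio $k'$ consisting of one positive and one negative atom.

Any law with $\E Y^-=k'\E Y^+$ is a mixture of these laws and $\delta_0$. Indeed, an extreme point of a probability simplex cut by one linear equation has at most two atoms. Such a law therefore lies in $\mathcal N$, which gives $\rho\le e_{k'}$. Let $k'\to k$ within $\mathcal R$.
\end{proof}

From now on $\rho$ is not an expectile. Thus $\kappa(\rho)>0$ and $\theta:=\varphi(1/2)>1/2$.

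\subsubsection*{Step 1: Construct a one-round game}

\begin{lemma}\label{lem:stage}
There are $\Delta>0$ and a random cost pair $(\xi^1,\xi^2)$, whose law depends on the actions $(a^1,a^2)\in\{0,1\}^2$, such that every pair $x$ of mixed actions satisfies
\[
\rho_x(\xi^1+\xi^2)\ge b^1(x)+b^2(x)+\Delta,\qquad\text{where } b^i(x):=\min_u\rho_{(u,x^{-i})}(\xi^i).
\]
\end{lemma}

\begin{proof}
Since $\kappa(\rho)>0$, there is a segment of laws on which the maximum of $\rho$ exceeds its values at both ends. Choose a level below this maximum and above both end values. Take a maximal open subsegment on which $\rho$ exceeds that level, and translate the costs so that the level is zero. We obtain laws $\mu_0,\mu_1$ such that
\[
r(p):=\rho((1-p)\mu_0+p\mu_1)
\]
vanishes at $p=0,1$ and is positive in between. Both laws are interior to the original segment, so they have the same support as their even mixture. In particular, each has a positive atom. Lemma \ref{lem:basic}(iii) applies to both, with common constants $t_0$ and $q$.

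Choose $d\in(0,1/2)$ with $\varphi(d)<1-q$. Choose $t\in(0,t_0]$ with $t\le\min_{[d,1-d]}r$. Given the actions, draw $X\sim\mu_{a^1}$ and set
\[
\xi^1=X+t\,\mathbf 1\{a^1=a^2\},\qquad \xi^2=X+t\,\mathbf 1\{a^1\ne a^2\}.
\]
Let $p=x^1(1)$ and $\bar p=\min\{p,1-p\}$. Then $\rho_x(\xi^1+\xi^2)=2r(p)+t$.

Player 1 can choose a pure action that player 2 uses with probability at most $1/2$. The event of a match is then independent of $X$, so $b^1(x)\le qt$. Player 2 can choose the more likely action of player 1, so subadditivity gives $b^2(x)\le r(p)+t\varphi(\bar p)$. Hence
\[
\rho_x(\xi^1+\xi^2)-b^1(x)-b^2(x)\ge r(p)+t(1-q-\varphi(\bar p)).
\]
If $\bar p\le d$, the right side is at least $\Delta:=t(1-q-\varphi(d))$. Otherwise $r(p)\ge t$, and it is at least $t(1-q)\ge\Delta$.
\end{proof}

\subsubsection*{Step 2: Construct a closed set of values}

A \emph{terminal game} has two players with actions $\{0,1\}$ and finitely many states. Each terminal state carries a label in $[0,1]^2$. The states are ordered so that each non-terminal state leads only to earlier states. For a stationary $x$, let $\hat J_s=\hat V_s$ be the label at a terminal state. At the other states, define
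\begin{equation}\label{eq:hat}
\hat J^i_s=\rho_{x_s}(\hat J^i_{S'}),\qquad \hat V^i_s=\min_u\rho_{(u,x^{-i}_s)}(\hat V^i_{S'}).
\end{equation}
These quantities are continuous in $x$ by Fact \ref{fact:cont}.

\begin{proposition}\label{prop:terminal}
For every $\varepsilon\in(0,1)$ there is a terminal game in which every stationary $x$ has $\hat J^i_s-\hat V^i_s>\varepsilon$ for some $i$ and $s$.
\end{proposition}

We prove this in Steps 2 and 3. Suppose it fails for some $\varepsilon$.

Build a countable game as follows. Start with one terminal state for each rational label. At each subsequent stage, add one state for every assignment to the four action profiles of finitely supported rational distributions on the states already built. Each state has finitely many descendants. So the conditions $\hat J^i_s-\hat V^i_s\le\varepsilon$ define closed subsets of the compact product space of stationary multi-strategies. Any finitely many of them concern a single terminal game, and can be met by our supposition. By compactness, one multi-strategy meets them all.

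Fix this multi-strategy, and let $\mathcal W\subseteq[0,1]^2\times[0,1]^2$ be the closure of the set of pairs $(\hat V_s,\hat J_s)$. The use of a set of continuation values is in the spirit of \cite{APS}. Inequalities and maxima of vectors are taken coordinatewise.

\begin{lemma}\label{lem:W}
The compact set $\mathcal W$ has the following properties.

(i) $(m,m)\in\mathcal W$ for all $m\in[0,1]^2$. Also, $y^i\le v^i+\varepsilon$ for all $(v,y)\in\mathcal W$ and $i=1,2$.

(ii) Let $(V,Y)$ be a random point of $\mathcal W$ whose finitely supported law depends on the action profile. There is a pair $x$ of mixed actions such that $(v,y)\in\mathcal W$, where
\[
v^i=\min_u\rho_{(u,x^{-i})}(V^i),\qquad y^i=\rho_x(Y^i).
\]

(iii) If $w,w'\in\mathcal W$ and $w\le w'$, then the segment between them lies in $\mathcal W$.

(iv) If $w,w'\in\mathcal W$, then $\max\{w,w'\}\in\mathcal W$.
\end{lemma}

\begin{proof}
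Part (i) holds by construction. For (ii), approximate each atom of the four laws by the value pair of a state, and the probabilities by rational probabilities. Each approximation corresponds to a state of the countable game. Along a subsequence, the mixed actions at these states converge to some $x$. By Fact \ref{fact:cont} and compactness of the mixed actions, their value pairs converge to $(v,y)$.

Taking the four laws equal in (ii) shows that applying $\rho$ coordinatewise to a lottery on $\mathcal W$ gives a point of $\mathcal W$. If $w\le w'$, a lottery with probability $p$ on $w'$ and $1-p$ on $w$ gives $w+\varphi(p)(w'-w)$. Since $\varphi$ maps onto $[0,1]$, this proves (iii).

For arbitrary $a,b\in\mathcal W$, the even lottery gives
\[
L(a,b):=\theta\max\{a,b\}+(1-\theta)\min\{a,b\}\in\mathcal W.
\]
For $k\in\mathbb Z$, put $z^0_k=w$ if $k\le0$ and $z^0_k=w'$ if $k>0$. Define $z^{n+1}_k=L(z^n_{k-1},z^n_{k+1})\in\mathcal W$. For both $p=\theta$ and $p=1-\theta$ we have $L(a,b)\ge(1-p)a+pb$. By induction, $z^n_0\ge\E z^0_{T_n}$, where $T_n$ is the random walk from $0$ that steps up with probability $p$ and down otherwise.

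Because $\theta>1/2$, this lower bound tends to $w'$ when $p=\theta$ and to $w$ when $p=1-\theta$. Also $z^n_0\le\max\{w,w'\}$. Hence $z^n_0\to\max\{w,w'\}$, which proves (iv).
\end{proof}

\subsubsection*{Step 3: Insert the one-round game at the frontier}

For $m\in[0,1]^2$, define $F(m)=(F^1(m),F^2(m))$ by
\[
F^i(m):=\max\{y^i:\ (v,y)\in\mathcal W,\ v\le m\}.
\]
The map $F$ is nondecreasing, and Lemma \ref{lem:W}(i) gives
\begin{equation}\label{eq:F}
m^i\le F^i(m)\le\min\{1,\ m^i+\varepsilon\}.
\end{equation}
Apply Lemma \ref{lem:W}(iv) to $(m,m)$ and to maximizers for $i=1,2$. This shows that $(m,F(m))\in\mathcal W$.

By Lemma \ref{lem:W}(iii), each $F^i$ is therefore concave in each coordinate of $m$ separately. Its values lie in $[0,1]$, so its slope in coordinate $j$ lies between $0$ and $1/m^j$. Thus $G:=F^1+F^2$ is locally Lipschitz on $(0,1)^2$. By Rademacher's theorem it is differentiable almost everywhere.

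Fix a point $m\in(0,1-\varepsilon)^2$ of differentiability, and let $(\lambda_1,\lambda_2)=\nabla G(m)$. By (\ref{eq:F}), $F^i(m)<1$, whereas $F^i$ equals $1$ when its $i$th argument is $1$. Concavity of $F^i$ in that argument, and monotonicity of the other component of $F$, give
\[
\lambda_i\ge\frac{1-F^i(m)}{1-m^i}>0,\qquad i=1,2.
\]

Take $(\xi^1,\xi^2)$ from Lemma \ref{lem:stage}. For small $\eta>0$, the random point
\[
V=m+\eta\,(\xi^1/\lambda_1,\ \xi^2/\lambda_2)
\]
lies in $[0,1]^2$. Apply Lemma \ref{lem:W}(ii) to $(V,F(V))$. We obtain $x$ and $(v,y)\in\mathcal W$, both depending on $\eta$, with
\[
v^i=m^i+\eta\,b^i(x)/\lambda_i,\qquad y^i=\rho_x(F^i(V)).
\]
Subadditivity, differentiability and Fact \ref{fact:cont} give
\[
y^1+y^2\ge\rho_x(G(V))=G(m)+\eta\,\rho_x(\xi^1+\xi^2)+o(\eta).
\]
The definition of $F$ gives
\[
y^1+y^2\le G(v)=G(m)+\eta\,(b^1(x)+b^2(x))+o(\eta).
\]
The error terms are uniform in $x$, since $\xi^1$ and $\xi^2$ are bounded. Lemma \ref{lem:stage} now yields $\eta\Delta\le o(\eta)$ as $\eta\downarrow0$. This contradiction proves Proposition \ref{prop:terminal}.

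\subsubsection*{Step 4: Return to discounted games}

Given $\varepsilon$, choose $\varepsilon'\in(\varepsilon,1)$ and take the terminal game of Proposition \ref{prop:terminal} for $\varepsilon'$. Make each terminal state absorbing, with its label as the cost in every round. Let all other costs be zero.

For any stationary $x$, the normalized values $J/H$ and $V/H$ equal the labels at terminal states. By positive homogeneity and Fact \ref{fact:dp}, at the other states they satisfy Eq.~(\ref{eq:hat}) with the right sides multiplied by $\gamma$. By induction along the order of the states, they differ from $\hat J$ and $\hat V$ by at most $(1-\gamma)|\mathcal S|$. Hence some gap exceeds
\[
\big(\varepsilon'-2(1-\gamma)|\mathcal S|\big)H.
\]
This proves part (ii), with $\gamma_0=1-(\varepsilon'-\varepsilon)/(2|\mathcal S|)$. \qed

\subsection{Proof of Theorem \ref{thm:cvar}}

Write $\rho=\CVaR_\alpha$ and $\beta=1-\alpha$. For $a>0$, the Cauchy--Schwarz inequality gives
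\begin{equation}\label{eq:opt}
\max_{0<r<1}\Big(\frac1{ar}+\frac1{1-r}\Big)^{-1}=\frac{a}{(1+\sqrt a)^2}.
\end{equation}

\subsubsection*{Step 1: Prove the lower bound}

Let $f=f_\rho$ and $g=\mathcal Df$. Fix $r\in(0,1)$, and put $m=rH$ and $d=f(m)-m$. The laws $\delta_m$ and $\beta r\delta_H+(1-\beta r)\delta_0$ both have risk $m$. Mix them with weight $\alpha/(1-\beta r)$ on the second. The mixture has mass $\alpha$ at $0$, mass $\beta p$ at $H$ and mass $\beta(1-p)$ at $m$, where $p=\alpha r/(1-\beta r)$.

CVaR is the average over the upper tail of mass $\beta$, and $g$ is nondecreasing. So $f(m)\ge(1-p)g(m)+pH$. The choice $(c,w)=(r,m)$ in the definition of $\mathcal D$ gives $g(m)\ge m+\gamma d$. Therefore
\[
d\ge\frac{pH(1-r)}{1-\gamma+\gamma p}=H\Big(\frac1{\alpha Hr}+\frac1{1-r}\Big)^{-1}.
\]
Maximizing over $r$ by (\ref{eq:opt}) proves the lower bound on $\Gamma$. The case $H=1$ gives $\kappa(\rho)\ge\alpha/(1+\sqrt\alpha)^2$.

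\subsubsection*{Step 2: Prove the upper bound}

Fix $m\in(0,1)$ and put $\eta=\alpha m/(1-\beta m)$, so that $m-\eta=\beta m(1-\eta)$. We claim that every $X\in[0,1]$ with $\rho(X)\le m$ satisfies
\begin{equation}\label{eq:tail}
\E(X-\eta)^+\le\beta m(1-\eta).
\end{equation}
Let $q\in[0,1]$ attain the minimum in Eq.~(\ref{eq:cvar}). Then $q\le m$ and $\E(X-q)^+\le\beta(m-q)$. If $q\ge\eta$, then
\[
\E(X-\eta)^+\le q-\eta+\beta(m-q)\le m-\eta.
\]
If $q<\eta$, then $(z-\eta)^+\le\frac{1-\eta}{1-q}(z-q)^+$ for $z\in[0,1]$, and so
\[
\E(X-\eta)^+\le\beta(1-\eta)\frac{m-q}{1-q}\le\beta m(1-\eta).
\]
This proves (\ref{eq:tail}).

Inequality (\ref{eq:tail}) is linear in the law, so it holds for all mixtures of such laws. By Eq.~(\ref{eq:cvar}), each of these mixtures has risk at most
\[
\eta+m(1-\eta)=m+\Big(\frac1{\alpha m}+\frac1{1-m}\Big)^{-1}\le m+\frac{\alpha}{(1+\sqrt\alpha)^2}.
\]
For $m=0$ or $m=1$, such mixtures trivially have risk at most $m$. Thus $\kappa(\rho)=\alpha/(1+\sqrt\alpha)^2$. Substituting this value into Theorem \ref{thm:size} gives the upper bound on $\Gamma$. \qed

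\end{document}
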